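\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}_m(\mathcal{G})}
\newcommand{\gh}{\widehat g}
\newcommand{\cover}{\Prb\{Y_{\mathrm{new}}\in\widehat C_\alpha(X_{\mathrm{new}})\}}

\title{Integrate Before You Substitute:\\ Reuse-Aware Conformal Coverage Without a Ghost Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal region can lose coverage when one sample both fits its score and
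sets its threshold. The main theorem of Moslemi, Liang and Shahbaba (2026)
limits this loss to twice the Rademacher complexity of the possible regions.
Their proof doubles the sample and uses invariance under swapping observations.
So does the shortest earlier route known to us, an identity of Wang and Mao
(2023). We prove the full theorem with neither device. The observations with
negative signs in the Rademacher supremum can already act as test points:
integrating them out produces the coverage probability. One integration and one
average over the signs make up the whole argument, which introduces no new
random variable and invokes no lemma. An unequal average sharpens the
growth-function form of the guarantee, and an example shows that the factor two
is optimal for general fitted scores.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Split conformal prediction calibrates a score on data that played no part in
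fitting it \citep{vovk2005,lei2018}. When data are scarce, it is attractive to
let one held-out sample serve both purposes. The SCOPE method of
\citet{moslemi2026} does this with a \emph{guide set}, which first steers
posterior sampling and then fixes the level of the prediction region. Their
Theorem~1 shows that the region still has coverage at least $1-\alpha-2\Rad$.
Here $m$ is the guide size, and $\Rad$ is the Rademacher complexity of a fixed
class that contains the fitted region.

The region contains a fraction $1-\alpha$ of the guide set by construction, so
the task is to transfer this fact to a new observation. The customary tool is a
second, imaginary sample. One replaces the population by this ghost sample,
swaps points between the two samples to create random signs, and then returns
to a single sample.

We start from the other end. The signs in the definition of $\Rad$ already cut
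the guide set into two parts. We keep the positive part, which measures
in-sample coverage, and integrate out the negative part, which then measures
population coverage. Only after integrating do we substitute the fitted region.
Each part holds half of the observations on average, and this accounts for the
factor two.

The paper contains one main argument and two complements.
\begin{enumerate}[leftmargin=1.35em,itemsep=0.3mm,topsep=0.4mm]
\item \textbf{A one-sample proof.}
We prove the theorem of \citet{moslemi2026} for every $m$ and $\alpha$, with
the same one-sided, uncentred complexity and the same constant. The complete
proof is Appendix~\ref{app:main}. Its only tools are Fubini's theorem and the
linearity and monotonicity of the integral.

\item \textbf{A smaller growth penalty.}
If the regions induce at most $e^{mL}$ patterns on $m$ points, the same
argument replaces their penalty $2\sqrt{2L}$ by $2\sqrt{2\alpha L}+4L$.

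\item \textbf{Sharpness.}
For general fitted scores, the factor two cannot be lowered at any $\alpha$.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Coverage under data reuse.}
Uniform deviation bounds control coverage after selection among finitely many
scores \citep{yang2024} and after optimisation over a parametrised family
\citep{bai2022,zeng2025}. \citet{liang2024} instead modify the region so as to
remove the selection bias. \citet[Appendix~A.4]{moslemi2026} take the first
approach and bound the uniform deviation by classical symmetrisation
\citep{gine1984,vaart1996,mohri2018}.

\paragraph{Supersample arguments.}
\citet{steinke2020} study a learner trained on one randomly selected point from
each of $m$ pairs. In that setting, \citet[Lemma~4.1]{wang2023} use symmetry to
write the expected generalisation gap as twice a correlation between losses and
signs. They observe that the gap is therefore at most twice the Rademacher
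complexity. Applied to the miscoverage loss, their observation yields the
coverage theorem without passing through a uniform deviation. It is the
simplest earlier proof that we know, and Section~\ref{sec:comparison} compares
it with ours.

\paragraph{Averaging out part of a sample.}
Integrating a block of independent variables out of a convex function is an old
device, familiar from decoupling \citep[Section~6.1]{vershynin2018}. The
closest use is by \citet{fromont2007}, who bounds an empirical process by a
bootstrap process with exchangeable weights summing to zero; see also
\citet[Section~2]{maillard2026}. The zero sum allows the summands to be
centred, after which the negatively weighted terms can be averaged away. We
borrow this treatment of negative weights. \citet[Theorem~2]{tolstikhin2015}
give a related comparison between two parts of a sample drawn without
replacement.

Rademacher signs need not sum to zero, so centring would change the complexity
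in the theorem. Our observation is that no centring is needed. Left uncentred,
the negative terms integrate to exactly the coverage term that we want. We have
not seen this proof in print, although an argument so short may be known
informally.

\section{Problem Setup}
\label{sec:background}

\paragraph{Data roles.}
As in \citet{moslemi2026}, we condition throughout on the training set and on
any algorithmic randomness that is independent of the data. The guide set is
$Z=(Z_1,\ldots,Z_m)$, with $Z_i=(X_i,Y_i)$. These points and the test point
$(X_{\mathrm{new}},Y_{\mathrm{new}})$ are i.i.d.\ with law $P$. We write
$Pg=\int g\,dP$ and $[m]=\{1,\ldots,m\}$.

\paragraph{Scores and regions.}
A fitting procedure maps $Z$ to a real-valued score $\widehat R$. In SCOPE,
$\widehat R(x,y)$ is the negative logarithm of the fitted predictive density,
but we allow any procedure. For $\alpha\in(0,1)$, put
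$k=\lceil(m+1)(1-\alpha)\rceil$ and let $\widehat q$ be the $k$th smallest of
$\widehat R(Z_1),\ldots,\widehat R(Z_m),+\infty$. The region and its membership
function are
\begin{equation}
\widehat C_\alpha(x)=\{y:\widehat R(x,y)\le\widehat q\},
\qquad
\gh=\mathbf 1\{\widehat R\le\widehat q\}.
\label{eq:region}
\end{equation}

\paragraph{Region complexity.}
A class $\mathcal R$ of measurable real-valued scores determines the membership
class
\[
\G=\bigl\{\mathbf 1\{R\le t\}:R\in\mathcal R,\ t\in\R\cup\{+\infty\}\bigr\}.
\]
With $\sigma$ uniform on $\{-1,1\}^m$ and independent of $Z$, its Rademacher
complexity is
\begin{equation}
\Rad=\E\sup_{g\in\G}\frac1m\sum_{i=1}^m\sigma_i g(Z_i).
\label{eq:rademacher}
\end{equation}
So that coverage and complexity are defined, the fitted score is taken to be
jointly measurable in the guide set and its argument, and the supremum
in~\eqref{eq:rademacher} is taken to be measurable.

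\section{Coverage from One Sample}
\label{sec:method}

\subsection{Where to Integrate: The Negative Signs}
\label{sec:where}

The idea is visible with two observations and signs $(+1,-1)$. Integrate the
supremum over its second argument. For every $z_1$ and every $g\in\G$,
\[
\int\sup_{h\in\G}\{h(z_1)-h(w)\}\,P(dw)\ \ge\ g(z_1)-Pg .
\]
This is a deterministic inequality in which $w$ is a dummy variable. We may
therefore put $z_1=Z_1$ and $g=\gh$, even though $\gh$ was fitted on both $Z_1$
and $Z_2$. The right side becomes the membership of a guide point minus the
coverage of a new point.

The order of the two operations matters. Substituting first would give
$\gh(Z_1)-\gh(Z_2)$, which compares two guide points and says nothing about a
new one.

\subsection{Guide Reuse and Validity}
\label{sec:validity}

Doing the same for every sign vector and averaging gives the theorem.

\begin{theorem}[Reuse-aware coverage; Theorem~1 of \citealp{moslemi2026}]
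\label{thm:reuse}
In the setting of Section~\ref{sec:background}, suppose that $\mathcal R$ does
not depend on $Z$ and contains $\widehat R$ almost surely. Then the
region~\eqref{eq:region} satisfies
\begin{equation}
\cover\ \ge\ 1-\alpha-2\Rad .
\label{eq:reuse}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The class may be uncountable and may
vary with $m$. Scores may tie, the threshold may be infinite, and the fitting
procedure may depend on the order of the guide points.

\section{Results}
\label{sec:results}

We first compare the proof with its predecessors, and then state two
complements. Theorem~\ref{thm:reuse} depends on neither complement.

\subsection{The Second Sample and the Swap Are Both Unnecessary}
\label{sec:comparison}

The proof of \citet{moslemi2026} bounds the coverage loss by a uniform
deviation. It then draws a ghost sample, moves the ghost expectation outside
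the supremum, inserts signs by swap invariance, splits the supremum in two, and
identifies the two halves by sign symmetry.

Written out for Theorem~\ref{thm:reuse}, the route of \citet{wang2023} draws
$2m$ points $Z_{i,\pm}$ and fits the region on $(Z_{i,\sigma_i})_{i\le m}$. One
checks that the selected and unselected points form two independent samples
from $P$. The expected gap between in-sample and population coverage is then
the left side of
\[
\frac1m\sum_{i=1}^m\E\bigl[\sigma_i\{\gh(Z_{i,+})-\gh(Z_{i,-})\}\bigr]
=\frac2m\sum_{i=1}^m\E\bigl[\sigma_i\gh(Z_{i,+})\bigr].
\]
The equality follows by exchanging the two columns and reversing the signs.
Finally, the right side is bounded by the supremum.

Our proof shares that last bound. It needs no construction beforehand and has
no equality of joint laws to verify (Table~\ref{tab:comparison}). The sample
stays as it is, and the signs are fixed until the last line.

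\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of three proofs of Theorem~\ref{thm:reuse}.}
All three also use the threshold rule and basic properties of the integral.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
& Moslemi et al. & Wang and Mao & This paper\\
\midrule
A second sample of size $m$ & yes & yes & no\\
Invariance under swaps or sign reversal & yes & yes & no\\
A fit on a sign-dependent sample & no & yes & no\\
Suprema other than the one in~\eqref{eq:rademacher} & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Unequal Sign Probabilities Tighten the Growth Bound}
\label{sec:growth}

The proof gives a separate inequality for each sign vector, so we are free to
average with other weights. Favouring positive signs exploits the fact that the
region misses few guide points.

\begin{proposition}[Level-dependent growth bound]
\label{prop:growth}
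Under the assumptions of Theorem~\ref{thm:reuse}, suppose that on any $m$
points the class $\G$ induces at most $N$ binary vectors, where $N\ge2$. Put
$L=(\log N)/m$. Then
\[
\cover\ \ge\ 1-\alpha-2\sqrt{2\alpha L}-4L .
\]
\end{proposition}

From the same count, \citet[Appendix~A.5]{moslemi2026} obtain the penalty $2s$,
where $s=\sqrt{2L}$. Ours is $2s(\sqrt\alpha+s)$. Their coverage bound is
positive only if $s<(1-\alpha)/2$, and then $\sqrt\alpha+s<1$.
Proposition~\ref{prop:growth} is therefore strictly better whenever that bound
is informative. The factor $\sqrt\alpha$ is to be expected from relative
deviation inequalities \citep{anthony1993,portier2026} and from shifted
Rademacher processes \citep{zhivotovskiy2018,wang2023}. The point here is that
the one-sample argument also delivers it.

\subsection{The Factor Two Is Optimal}
\label{sec:sharp}

The familiar example of a learner that memorises its sample adapts to every
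coverage level.

\begin{proposition}[Sharpness for general fitted scores]
\label{prop:sharp}
For each $\alpha\in(0,1)$ and $\kappa\in[0,2)$, there are $m$, $P$, a fitting
procedure and a class $\mathcal R$ that satisfy the assumptions of
Theorem~\ref{thm:reuse} and have coverage below $1-\alpha-\kappa\Rad$.
\end{proposition}

A better constant for SCOPE would thus have to use properties of its particular
fitting procedure.

\section{Discussion and Conclusion}
\label{sec:discussion}

The guide-reuse guarantee can be read directly from the definition of
Rademacher complexity. Positive signs supply the in-sample coverage, and
negative signs, once integrated, supply the population coverage. No second
sample is needed to connect them.

Estimating the complexity of a given model is a separate question. For SCOPE
with a fixed neural architecture and sampling budget, \citet{moslemi2026} use
o-minimality to bound the number of membership patterns by a polynomial in $m$,
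and so deduce asymptotic coverage from their theorem. We neither use nor
simplify that estimate. It can be inserted unchanged into
Proposition~\ref{prop:growth}, though the resulting bound may still be vacuous
when the model is large relative to the guide set.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:reuse}}
\label{app:main}

Let $c$ be the coverage probability. The test point is independent of $Z$, so
$c=\E[P\gh]$. The choice of $\widehat q$ gives
\begin{equation}
\sum_{i=1}^m\gh(Z_i)\ \ge\ \min\{k,m\}\ \ge\ (1-\alpha)m .
\label{eq:insample}
\end{equation}
Fix $A\subseteq[m]$, the set of positive signs, and write the corresponding
supremum as
\[
S_A(z)=\sup_{g\in\G}\Bigl\{\sum_{i\in A}g(z_i)-\sum_{i\notin A}g(z_i)\Bigr\}.
\]
For each $g\in\G$, the expression in braces is at most $S_A(z)$. Integrating
over the coordinates outside $A$ gives
\begin{equation}
\int S_A(z)\prod_{i\notin A}P(dz_i)\ \ge\ \sum_{i\in A}g(z_i)-(m-|A|)\,Pg .
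\label{eq:pointwise}
\end{equation}
This holds for all $(z_i)_{i\in A}$ and all $g\in\G$, so almost surely it holds
for $(Z_i)_{i\in A}$ and $\gh$. Taking expectations,
\begin{equation}
\E S_A(Z)\ \ge\ \sum_{i\in A}\E\gh(Z_i)-(m-|A|)\,c .
\label{eq:subset}
\end{equation}
Now average over all $2^m$ sets $A$. Each index belongs to half of them, so
\eqref{eq:rademacher} and~\eqref{eq:insample} give
\[
m\,\Rad\ \ge\ \frac12\sum_{i=1}^m\E\gh(Z_i)-\frac m2\,c
\ \ge\ \frac m2\,(1-\alpha-c),
\]
which is~\eqref{eq:reuse}.
\hfill$\square$

\paragraph{The uniform inequality.}
The argument also recovers the symmetrisation inequality that the original
proof passes through. Average~\eqref{eq:pointwise} over $A$ without choosing
$g$. The right side becomes $\frac12\sum_i\{g(z_i)-Pg\}$. The left side does
not involve $g$ and has mean $m\,\Rad$ at $z=Z$. Hence
$\E\sup_{g\in\G}m^{-1}\sum_i\{g(Z_i)-Pg\}\le2\Rad$, with outer expectation if
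this supremum is not measurable.

\subsection{Proof of Proposition~\ref{prop:growth}}

Fix $t>0$, and put $p=(1+t)/(2+t)$ and $\lambda=\log(1+t)$. Let
$\xi_1,\ldots,\xi_m$ be independent signs, independent of $Z$, each equal to
$+1$ with probability $p$. Set $A=\{i:\xi_i=1\}$. Averaging~\eqref{eq:subset}
over this random set and using~\eqref{eq:insample} gives
\begin{equation}
\E S_A(Z)\ \ge\ m\{p(1-\alpha)-(1-p)c\}.
\label{eq:biased}
\end{equation}

For an upper bound we use the usual exponential-moment estimate of a finite
maximum \citep{massart2000}. Condition on $Z$. For each of the at most $N$
patterns $v=(g(Z_i))_{i\le m}$, write
\[
\sum_{i=1}^m\xi_iv_i=\sum_{i=1}^m\xi_i+W_v,
\qquad
W_v=-\sum_{i:\,v_i=0}\xi_i .
\]
Since $\E e^{-\lambda\xi_i}=p/(1+t)+(1-p)(1+t)=1$, we have
$\E_\xi e^{\lambda W_v}=1$. By Jensen's inequality,
\[
\E_\xi\max_vW_v\ \le\ \frac1\lambda\log\sum_v\E_\xi e^{\lambda W_v}
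\ \le\ \frac{mL}{\lambda}.
\]
Thus $\E S_A(Z)\le m(2p-1+L/\lambda)$. Together with~\eqref{eq:biased}, this
gives $(1-p)(1-c)\le p\alpha+L/\lambda$. Multiply by $2+t$ and use
$\log(1+t)\ge2t/(2+t)$:
\[
1-c\ \le\ (1+t)\alpha+\frac{(2+t)^2}{2t}\,L
\ =\ \alpha+2L+t\Bigl(\alpha+\frac L2\Bigr)+\frac{2L}{t}.
\]
The minimum of the right side over $t>0$ is $\alpha+2L+2\sqrt{2\alpha L+L^2}$,
which is at most $\alpha+2\sqrt{2\alpha L}+4L$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

Choose $a\in(1-\alpha,1)$ with $\kappa a/2<1-\alpha$. Let $X$ be uniform on
$[0,1]$ and let $Y=0$. Let $\mathcal R$ consist of the scores
$R_F(x,y)=\mathbf 1\{x\notin F\}$ for finite $F\subset[0,a]$. Fit the score by
taking $F=\{X_1,\ldots,X_m\}\cap[0,a]$.

As $m\to\infty$ we have $k/m\to1-\alpha<a$. By the law of large numbers, with
probability tending to one at least $k$ guide scores are zero. On that event
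$\widehat q=0$, so $P\gh=0$ because $F$ is finite. The coverage therefore tends
to zero.

The class $\G$ consists of the constants $0$ and $1$ and the functions
$\mathbf 1\{x\in F\}$. Hence
\[
\sup_{g\in\G}\sum_{i=1}^m\sigma_ig(Z_i)
\ \le\ \#\{i:\sigma_i=1,\ X_i\le a\}+\Bigl|\sum_{i=1}^m\sigma_i\Bigr|,
\]
and $\Rad\le a/2+m^{-1/2}$. It follows that
$\liminf_m\{1-\alpha-\kappa\Rad\}\ge1-\alpha-\kappa a/2>0$. Every sufficiently
large $m$ gives the required example.
\hfill$\square$

\end{document}
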